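# Multidimensional Wavelet Frames without Poisson Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kugarajah extended Daubechies' sufficient conditions for wavelet frames to $L^2(\mathbb R^n)$, both for one dilation parameter and for a separate dilation in each coordinate. If the Calderón sum is bounded above and away from zero, and Daubechies' correlation function decays like a power of order greater than $n$, then all sufficiently small translation steps give a frame.

We give a short proof of both theorems at full strength. Fourier inversion writes the effect of a small shift of the mother wavelet as a superposition of fixed wavelets, whose transforms are bounded directly by the hypothesis. The frame inequalities then follow from the triangle inequality. No periodization, off-diagonal terms or lattice series occur.

The same proof covers any countable family of invertible dilation matrices and all sufficiently fine irregular grids, weighted by cell volume. It assumes only the two bounds on the Calderón sum and an integrable bound on a square-summed version of the correlation function.

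# Chapter 1. Introduction

When the translation parameter of a wavelet family runs over all of $\mathbb R^n$, stability of the family is a direct consequence of Plancherel's theorem. The work in a frame theorem lies in making this parameter discrete.

Daubechies [5, 6] did this in one dimension by Poisson summation. Kugarajah [12, Theorems 1 and 2], see also Kugarajah and Zhang [13], carried her argument to several dimensions. Sharper or more general criteria were later given by Casazza and Christensen [2] and by Lemvig and van Velthoven [14], among others. De Hoop, Gröchenig and Romero [10] present a compact operator form of the argument. These proofs all pass to the dual lattice, isolate a diagonal term, and estimate the remaining interactions between frequencies.

We instead regard the frame coefficients as the values of a step function, and show that this function is close in norm to the transform with continuous translations. Such comparisons are familiar from the work of Feichtinger and Gröchenig [8, 9]. To make the comparison we separate the shift from the frequency in an exponential, as Duffin and Schaeffer [7] and Kadec [11] did with series expansions. Our contribution is to perform the separation with the Fourier inversion formula for *the mother wavelet itself*. The products $\hat\psi(\xi)\hat\psi(\xi+\eta)$ in Daubechies' hypothesis then appear at once. We have not seen this argument elsewhere.

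In chapter 2 we state the two theorems and a common generalization. Chapter 3 compares the proof with existing methods, and chapter 4 records what is gained and lost. The complete proofs are in Appendix A. They use only Fourier inversion, Plancherel's theorem, Minkowski's integral inequality, the Fubini–Tonelli theorem and dominated convergence.

# Chapter 2. Multidimensional Wavelet Frames

## 2.1 Wavelet transform

Write $e(s)=e^{2\pi i s}$ and $\hat f(\xi)=\int f(x)e(-x\cdot\xi)\,dx$. All integrals are over $\mathbb R^n$.

**Definition.** A countable family $\{g_i\}\subset L^2(\mathbb R^n)$ is a *frame*, with bounds $0<A\le B<\infty$, if
$$A\|f\|^2\le\sum_i|\langle f,g_i\rangle|^2\le B\|f\|^2\qquad\text{for all } f\in L^2(\mathbb R^n).$$

Let $(A_j)_{j\in J}$ be a countable family of invertible real $n\times n$ matrices, and put $B_j=(A_j^T)^{-1}$. For $f,\varphi\in L^2(\mathbb R^n)$ define
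$$W_\varphi f(j,x)=\big\langle f,\ |\det A_j|^{1/2}\varphi(A_j\,\cdot\,-x)\big\rangle .$$
With $F_j(\xi)=|\det A_j|^{1/2}\hat f(A_j^T\xi)$, Plancherel's theorem and a change of variable give
$$W_\varphi f(j,x)=\int F_j(\xi)\,\overline{\hat\varphi(\xi)}\,e(x\cdot\xi)\,d\xi\qquad\text{for every }j,x. \tag{2.1}$$
For a function $V$ on $J\times\mathbb R^n$, let $\|V\|^2=\sum_j\int|V(j,x)|^2dx$. If $\hat\varphi$ is bounded, Plancherel's theorem applied to (2.1) gives
$$\|W_\varphi f\|^2=\int|\hat f(\omega)|^2\sum_j|\hat\varphi(B_j\omega)|^2\,d\omega . \tag{2.2}$$
The sum on the right is the *Calderón sum* of $\varphi$.

## 2.2 Single-scaling wavelet frame

In the first theorem all coordinates are dilated together.

**Theorem 1** ([12]). *Let $\psi\in L^2(\mathbb R^n)$, $a>1$ and $\Omega=\{\omega:1\le|\omega|\le a\}$. Suppose that*
$$m=\operatorname*{ess\,inf}_{\omega\in\Omega}\sum_{l\in\mathbb Z}|\hat\psi(a^l\omega)|^2>0,\qquad M=\operatorname*{ess\,sup}_{\omega\in\Omega}\sum_{l\in\mathbb Z}|\hat\psi(a^l\omega)|^2<\infty,$$
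*and that the correlation function*
$$\beta(\eta)=\sup_{\omega\in\Omega}\sum_{l\in\mathbb Z}|\hat\psi(a^l\omega)|\,|\hat\psi(a^l\omega+\eta)|$$
*satisfies, for some $\epsilon>0$ and $C_\epsilon<\infty$,*
$$\beta(\eta)\le C_\epsilon(1+|\eta|^2)^{-n(1+\epsilon)/2}\qquad(\eta\in\mathbb R^n). \tag{2.3}$$
*Then there is $b_0>0$ such that*
$$\{a^{-nl/2}\psi(a^{-l}x-bk):\ l\in\mathbb Z,\ k\in\mathbb Z^n\}$$
*is a frame whenever $0<b<b_0$.*

See Appendix A.2 for the proof.

## 2.3 Multi-scaling wavelet frame

In the second theorem each coordinate has its own dilation and step. Put $D_j=\operatorname{diag}(a^{j_1},\dots,a^{j_n})$ for $j\in\mathbb Z^n$, and $T=\operatorname{diag}(b_1,\dots,b_n)$.

**Theorem 2** ([12]). *Let $\psi\in L^2(\mathbb R^n)$, $a>1$ and $\Omega=\{\omega:1\le|\omega_i|\le a\text{ for all }i\}$. Suppose that*
$$m=\operatorname*{ess\,inf}_{\omega\in\Omega}\sum_{j\in\mathbb Z^n}|\hat\psi(D_{-j}\omega)|^2>0,\qquad M=\operatorname*{ess\,sup}_{\omega\in\Omega}\sum_{j\in\mathbb Z^n}|\hat\psi(D_{-j}\omega)|^2<\infty,$$
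*and that (2.3) holds for*
$$\beta(\eta)=\sup_{\omega\in\Omega}\sum_{j\in\mathbb Z^n}|\hat\psi(D_{-j}\omega)|\,|\hat\psi(D_{-j}\omega+\eta)| .$$
*Then there is $b_0>0$ such that*
$$\{(\det D_j)^{1/2}\psi(D_jx-Tk):\ j,k\in\mathbb Z^n\}$$
*is a frame whenever $0<b_i<b_0$ for $i=1,\dots,n$.*

See Appendix A.3 for the proof.

In both theorems the sums are invariant under the dilations, so the extrema may equally be taken over the union of the dilates of $\Omega$. It follows that passing to the angular frequency used in [12] changes only the constants in the hypotheses.

## 2.4 General dilations and grids

The proof uses neither the form of the dilations nor the group structure of the translations. We therefore prove the following statement, which contains both theorems.

**Theorem 3.** *Let $\psi\in L^2(\mathbb R^n)$, and let $A_j,B_j$ be as in section 2.1. Suppose there are constants $0<m\le M<\infty$ and an integrable function $\gamma\ge0$ such that*
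$$m\le\sum_j|\hat\psi(B_j\omega)|^2\le M\qquad\text{for a.e. }\omega, \tag{2.4}$$
$$\sum_j|\hat\psi(B_j\omega)|^2\,|\hat\psi(B_j\omega+\eta)|^2\le\gamma(\eta)^2\qquad\text{for a.e. }(\omega,\eta). \tag{2.5}$$
*Then for every $\delta\in(0,\sqrt m)$ there is $h>0$ with the following property. For each $j$, let $(Q_{j,k})_k$ be a countable measurable partition of $\mathbb R^n$, with $Q_{j,k}$ contained in the closed ball of radius $h$ about a point $x_{j,k}$. Then, for all $f\in L^2(\mathbb R^n)$,*
$$(\sqrt m-\delta)^2\|f\|^2\le\sum_{j,k}|Q_{j,k}|\,|W_\psi f(j,x_{j,k})|^2\le(\sqrt M+\delta)^2\|f\|^2 . \tag{2.6}$$

Here $|Q|$ denotes Lebesgue measure. See Appendix A.1 for the proof.

# Chapter 3. Connection to Existing Methods

## 3.1 Periodization

The earlier proofs known to us share four steps.

1. Poisson summation, or Parseval's identity for a periodized function, rewrites the frame sum in terms of the dual lattice.
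2. The result is expanded into diagonal and off-diagonal parts. The rearrangements are usually justified on a dense class of functions.
3. The off-diagonal terms, which couple two different values of $\hat f$, are bounded by Cauchy–Schwarz, a Schur-type estimate or interpolation.
4. A series over the dual lattice is shown to converge and to vanish as the translation steps shrink.

This is the plan of [6, section 3.3.2] and [12, Appendix A]. The criterion of [2], presented also in [3], improves the bound in the third step. The operator version for planar wave packets in [10, sections 3.1–3.3] follows the same plan.

None of these steps occurs in Appendix A.1. They are replaced by one identity that is linear in $f$, followed by Minkowski's inequality and dominated convergence. Formula (2.2), which corresponds to the diagonal term of the earlier proofs, here bounds the error as well. The argument treats every $f\in L^2$ directly, and it is the same in every dimension.

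## 3.2 Sampling and perturbation

Feichtinger and Gröchenig [8, 9] control the local oscillation of a transform through an integrable reproducing kernel on a group. We borrow their comparison with a step function, but obtain the oscillation bound directly from (2.5).

Duffin and Schaeffer [7] separate $t$ and $\xi$ in $e^{it\xi}-1$ by a power series, and Kadec [11] does so by a trigonometric series. Both work on a bounded frequency interval. Identity (A.2) below plays this role on all of $\mathbb R^n$. It is a form of the standard inversion of the short-time Fourier transform, with $\psi$ as the window.

Irregular wavelet frames with matrix dilations are not new in themselves. Constructions and perturbation results under other hypotheses are given by Aldroubi, Cabrelli and Molter [1] and by Christensen and Sun [4].

# Chapter 4. Conclusions

Theorems 1 and 2 follow from a single approximation of the wavelet transform by step functions. As with the classical argument, the frame bounds obtained, multiplied by the cell volume, tend to $m$ and $M$ as the grid is refined.

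The decay condition (2.3) is used only to supply the integrable bound (2.5). That bound is a strictly weaker requirement: Appendix A.4 gives a wavelet that satisfies (2.4) and (2.5) although $\beta(\eta)=\infty$ for every $\eta\ne0$.

We make no claim to improve the numerical value of $b_0$, which Theorems 1 and 2 leave unspecified. To compute good frame bounds on a prescribed lattice, the estimates of [2, 6, 14] remain preferable.

# Appendix A

## A.1 Proof of Theorem 3

**Fourier inversion applies to $\psi$.** By (2.4), $\hat\psi$ is bounded. Choose $\omega$ such that (2.4) holds at $\omega$ and (2.5) holds for a.e. $\eta$. Some $\xi_0=B_j\omega$ has $\hat\psi(\xi_0)\ne0$, and that one term of (2.5) gives
$$|\hat\psi(\xi_0+\eta)|\le\gamma(\eta)/|\hat\psi(\xi_0)|\qquad\text{for a.e. }\eta.$$
Hence $\hat\psi\in L^1$. We may therefore take $\psi$ continuous, and
$$\psi(s)\,e(-s\cdot\xi)=\int\hat\psi(\xi+\eta)\,e(s\cdot\eta)\,d\eta\qquad\text{for all }s,\xi. \tag{A.1}$$

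**A shift is a superposition of fixed wavelets.** Fix $z$ with $\psi(z)\ne0$. Take $h$ so small that $|\psi(z+t)|\ge|\psi(z)|/2$ for $|t|\le h$. For such $t$, define
$$c_t(\eta)=\frac{e((z+t)\cdot\eta)}{\psi(z+t)}-\frac{e(z\cdot\eta)}{\psi(z)},\qquad \hat\varphi_\eta(\xi)=e(z\cdot\xi)\,\hat\psi(\xi)\,\hat\psi(\xi+\eta).$$
Divide (A.1) by $\psi(s)$, subtract the case $s=z$ from the case $s=z+t$, and multiply by $e(z\cdot\xi)\hat\psi(\xi)$. This gives
$$\big(e(-t\cdot\xi)-1\big)\hat\psi(\xi)=\int c_t(\eta)\,\hat\varphi_\eta(\xi)\,d\eta . \tag{A.2}$$
Inserting (A.2) in (2.1), we obtain, for all $j$, $x$ and $|t|\le h$,
$$W_\psi f(j,x+t)-W_\psi f(j,x)=\int\overline{c_t(\eta)}\;W_{\varphi_\eta}f(j,x)\,d\eta . \tag{A.3}$$
Fubini's theorem applies because $c_t$ is bounded and both $F_j\hat\psi$ and $\hat\psi$ are integrable.

Each $\hat\varphi_\eta$ is bounded and square integrable, and the Calderón sum of $\varphi_\eta$ is exactly the left side of (2.5). So (2.2) gives
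$$\|W_{\varphi_\eta}f\|\le\gamma(\eta)\|f\|\qquad\text{for a.e. }\eta. \tag{A.4}$$

**Comparison with a step function.** Put $V(j,x)=W_\psi f(j,x_{j,k})$ for $x\in Q_{j,k}$, so that $\|V\|^2$ is the sum in (2.6). Let $\rho_h(\eta)=\max_{|t|\le h}|c_t(\eta)|$. Taking $t=x_{j,k}-x$ in (A.3) gives the pointwise bound
$$|V-W_\psi f|\le\int\rho_h(\eta)\,|W_{\varphi_\eta}f|\,d\eta .$$
By Minkowski's integral inequality and (A.4),
$$\|V-W_\psi f\|\le\|f\|\int\rho_h(\eta)\,\gamma(\eta)\,d\eta .$$

We have $\rho_h\le3/|\psi(z)|$. Since $\psi$ is continuous, $\rho_h(\eta)\to0$ for each $\eta$ as $h\to0$. By dominated convergence the last integral is at most $\delta$ for some $h>0$, which depends neither on $f$ nor on the grids.

Finally, (2.2) and (2.4) give $\sqrt m\,\|f\|\le\|W_\psi f\|\le\sqrt M\,\|f\|$. The triangle inequality yields (2.6). ∎

## A.2 Proof of Theorem 1

Take $A_l=a^{-l}I$, so that $B_l=a^lI$. The sums defining $m$, $M$ and $\beta$ are unchanged when $\omega$ is replaced by any $B_l\omega$, and the sets $B_l\Omega$ cover $\mathbb R^n$ up to a null set. Thus (2.4) holds. The $\ell^2$ norm of a sequence is at most its $\ell^1$ norm, so (2.5) holds with $\gamma$ equal to the right side of (2.3). This function is integrable.

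Fix $\delta\in(0,\sqrt m)$, take $h$ from Theorem 3, and put $b_0=h/\sqrt n$. For $0<b<b_0$, use the points $x_{l,k}=bk$ and the cells $Q_{l,k}=b(k+[0,1)^n)$. Then (2.6) gives the frame bounds
$$A=b^{-n}(\sqrt m-\delta)^2,\qquad B=b^{-n}(\sqrt M+\delta)^2 .\qquad∎$$

## A.3 Proof of Theorem 2

Take $A_j=D_j$, so that $B_j=D_{-j}$. The sums are again invariant under every $B_j$, and the sets $B_j\Omega$ cover the complement of the coordinate hyperplanes. Hence (2.4) and (2.5) follow as in A.2.

Choose $\delta$, $h$ and $b_0=h/\sqrt n$ as before. If $0<b_i<b_0$ for all $i$, use $x_{j,k}=Tk$ and $Q_{j,k}=T(k+[0,1)^n)$. Then (2.6) gives the frame bounds
$$A=\frac{(\sqrt m-\delta)^2}{b_1\cdots b_n},\qquad B=\frac{(\sqrt M+\delta)^2}{b_1\cdots b_n}.\qquad∎$$

## A.4 The example mentioned in chapter 4

This example is not needed for the proofs. Take $B_l=2^lI$ for $l\in\mathbb Z$, and put
$$v(r)=\frac{e^{-r}}{\log(2+1/r)}\quad(r>0),\qquad v(0)=0,\qquad\hat\psi(\xi)=e^{-|\xi|}\,v(|\xi|).$$
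Uniformly for $1\le r\le2$, we have $v(2^lr)\asymp1/|l|$ as $l\to-\infty$, while $v(2^lr)$ decays faster than exponentially as $l\to+\infty$. Hence $\sum_lv(2^lr)^2$ is bounded on $[1,2]$, and by dilation invariance on $(0,\infty)$. This gives the upper bound in (2.4). The term $l=0$ gives the lower bound on $1\le|\omega|\le2$, and hence for all $\omega\neq0$.

Since $|\xi|+|\xi+\eta|\ge|\eta|$,
$$\hat\psi(\xi)\,\hat\psi(\xi+\eta)\le v(|\xi|)\,e^{-|\eta|}/\log2 .$$
So (2.5) holds with $\gamma(\eta)=Ce^{-|\eta|}$ for a constant $C$.

On the other hand, if $\eta\ne0$ and $\omega\ne0$, then $\hat\psi(2^l\omega+\eta)\to\hat\psi(\eta)>0$ as $l\to-\infty$. The series defining $\beta(\eta)$ therefore diverges like $\sum1/|l|$.
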